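# A short proof of the characterization of approximately Motzkin-decomposable sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörfler and Löhne proved that a nonempty closed convex set is a Hausdorff limit of its truncations exactly when the domain of its support function is closed and the function is continuous on that domain. We give a shorter and more elementary proof. A single separation in $\mathbb R^n\times\mathbb R^n$ shows that the truncation of radius $r$ has error at most $\varepsilon$ if and only if the support function satisfies a Lipschitz inequality with constant $r$ and defect $\varepsilon$. Both implications of the theorem follow from this inequality in a few lines. The argument also gives an exact formula for the truncation error.

## 1 Introduction

The planar sets
$$C^1=\{x\in\mathbb R^2\mid x_2\ge e^{-x_1},\ x_1\ge0\},\qquad C^2=\{x\in\mathbb R^2\mid x_2\ge e^{-x_1}\}$$
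have the same recession cone, the nonnegative quadrant. Truncate them by intersecting with the ball of radius $r$ about the origin and then adding the quadrant. For $C^1$ this causes an error of about $e^{-r}$ in the Hausdorff distance. For $C^2$ the error is always infinite, because the truncation lies in the halfplane $x_1\ge-r$.

The support functions detect the difference. That of $C^1$ is continuous on a closed domain, while the domain of that of $C^2$ is not closed. Dörfler and Löhne [1, Theorem 3.10] showed that this criterion is valid for every nonempty closed convex set $C\subseteq\mathbb R^n$. They call the sets that can be approximated by truncations *approximately M-decomposable*. We ask two questions.

1. Can their theorem be proved without studying the convergence of truncations or of their support functions?
2. Which property of the support function expresses that a given radius $r$ achieves a given accuracy $\varepsilon$?

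Sets that equal one of their truncations are called M-decomposable. They were characterized by Goberna, González, Martínez-Legaz and Todorov [3], among other ways through support functions. More recently, Durea and Stamate [2, Proposition 2.2 and Corollary 2.21] compared Lipschitz continuity, continuity and boundedness of support functions on a polar cone. Those statements do not address approximation by truncations. The only proof of the theorem that we know is the original one. It combines a formula for the Hausdorff distance of unbounded sets, obtained by Fenchel conjugation, with Painlevé–Kuratowski convergence, the uniform limit theorem and Dini's theorem.

We answer the second question first, and the answer makes all of these tools unnecessary. Section 2 fixes the notation and recalls two textbook facts. Section 3 gives the proof, followed by an example and the error formula.

## 2 Preliminaries

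We write $\|\cdot\|$ for the Euclidean norm and $B$ for its closed unit ball. The *support function* of a nonempty set $S\subseteq\mathbb R^m$ is $\sigma_S(w)=\sup_{z\in S}w^{\mathsf T}z$. It is positively homogeneous, and its *domain* $\operatorname{dom}\sigma_S=\{w\mid\sigma_S(w)<+\infty\}$ is a convex cone containing $0$. The support function of a cone $Q$ vanishes on the *polar* $Q^\circ=\{w\mid w^{\mathsf T}z\le0\text{ for all }z\in Q\}$ and is $+\infty$ elsewhere.

For nonempty closed convex $S$, the separation theorem [5, Theorem 13.1] states that
$$z\in S\iff w^{\mathsf T}z\le\sigma_S(w)\ \text{ for all }w\in\operatorname{dom}\sigma_S.\tag{1}$$

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex. Its *recession cone* is the closed convex cone $0^+C=\{k\mid x+\mu k\in C\text{ for all }x\in C,\ \mu\ge0\}$. We abbreviate
$$K=0^+C,\qquad\sigma=\sigma_C,\qquad D=\operatorname{dom}\sigma_C.$$
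The second textbook fact, cf. [5, Corollary 14.2.1], is
$$\operatorname{cl}D=K^\circ.\tag{2}$$
For completeness we derive it from (1). If $u\in D$, $k\in K$ and $x\in C$, then $u^{\mathsf T}(x+\mu k)$ is bounded above for $\mu\ge0$, so $u^{\mathsf T}k\le0$. Hence $\operatorname{cl}D\subseteq K^\circ$. If $w\notin\operatorname{cl}D$, then (1) for the cone $\operatorname{cl}D$ gives $k\in D^\circ$ with $w^{\mathsf T}k>0$. Now $u^{\mathsf T}(x+\mu k)\le\sigma(u)$ for all $u\in D$, $x\in C$ and $\mu\ge0$. By (1) for $C$ we get $k\in K$, and thus $w\notin K^\circ$.

## 3 Approximately M-decomposable sets

**Definition 3.1** (see [1]). For $r>0$, the *truncation* of $C$ of radius $r$ is the possibly empty set $C_r=(C\cap rB)+K$. We say that $C$ is *approximately M-decomposable* if each $\varepsilon>0$ admits an $r>0$ with $C\subseteq C_r+\varepsilon B$.

The awkward part of this definition is the intersection $C\cap rB$, since support functions add under Minkowski sums but are less simple for intersections. We therefore let a point of $C$ and a point of $rB$ vary independently, and record their difference in a second coordinate.

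**Proposition 3.2.** *Let $r>0$ and $\varepsilon\ge0$. Then $C\subseteq C_r+\varepsilon B$ if and only if*
$$\sigma(u)\le\sigma(v)+r\|u-v\|+\varepsilon\|u\|\qquad\text{for all }u\in K^\circ,\ v\in D.\tag{3}$$

*Proof.* The nonempty set
$$S=\{(k+y+b,\ c-y)\mid k\in K,\ c\in C,\ y\in rB,\ b\in\varepsilon B\}\subseteq\mathbb R^n\times\mathbb R^n$$
is closed and convex, being the sum of the closed convex set $K\times C$ and a compact convex set. The second coordinate vanishes exactly when $y=c$. Hence $x\in C_r+\varepsilon B$ if and only if $(x,0)\in S$.

Maximizing $u^{\mathsf T}k+v^{\mathsf T}c+(u-v)^{\mathsf T}y+u^{\mathsf T}b$ in each variable separately gives $\operatorname{dom}\sigma_S=K^\circ\times D$ and, on this set,
$$\sigma_S(u,v)=\sigma(v)+r\|u-v\|+\varepsilon\|u\|.$$
By (1), $(x,0)\in S$ if and only if $u^{\mathsf T}x\le\sigma_S(u,v)$ for all $(u,v)\in K^\circ\times D$. This holds for every $x\in C$ if and only if (3) holds. $\square$

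Inequality (3) says that $\sigma$ is Lipschitz up to a defect controlled by $\varepsilon$. It remains to observe that an arbitrarily small defect amounts to continuity.

**Theorem 3.3** (Dörfler and Löhne [1, Theorem 3.10]). *For a nonempty closed convex set $C\subseteq\mathbb R^n$, these two conditions are equivalent:*

*(i) $C$ is approximately M-decomposable;*

*(ii) the set $D=\operatorname{dom}\sigma_C$ is closed, and the restriction of $\sigma_C$ to $D$ is continuous.*

*If they hold, then $D=(0^+C)^\circ$.*

*Proof.* By (2), $D$ is closed if and only if $D=K^\circ$. This proves the last assertion.

Assume (i). Given $\varepsilon>0$, Proposition 3.2 provides an $r$ for which (3) holds. Taking $v=0$ shows $K^\circ\subseteq D$, so $D$ is closed by (2). For $u,v\in D$ we may apply (3) in both orders and obtain
$$|\sigma(u)-\sigma(v)|\le r\|u-v\|+\varepsilon\max\{\|u\|,\|v\|\}.$$
As $v\to u$ in $D$, the right-hand side tends to $\varepsilon\|u\|$. Since $\varepsilon$ was arbitrary, (ii) follows.

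Assume (ii) and let $\varepsilon>0$. The set
$$T=\{(u,v)\in D\times D\mid\|u\|+\|v\|=1,\ \ \sigma(u)-\sigma(v)\ge\varepsilon\|u\|\}$$
is compact by (ii). It contains no pair with $u=v$, as that would give $0\ge\varepsilon/2$. Hence the quotient $(\sigma(u)-\sigma(v))/\|u-v\|$ is continuous on $T$, and so it is bounded above there by some $r>0$.

Let $u,v\in D=K^\circ$ with $\|u\|+\|v\|=1$. Then $\sigma(u)-\sigma(v)$ is at most $r\|u-v\|$ if $(u,v)\in T$, and less than $\varepsilon\|u\|$ otherwise. Thus (3) holds for these pairs, and by positive homogeneity for all pairs. Proposition 3.2 gives $C\subseteq C_r+\varepsilon B$. $\square$

**Remark 3.4.** The proof in [1] also relies on (1) and (2). It then compares $\sigma_C$ with the functions $\sigma_{C_r}$. This requires proving that they are continuous, that they converge pointwise, that the convergence is uniform on $K^\circ\cap B$, and that uniform convergence corresponds to Hausdorff convergence. Inequality (3) involves only $\sigma_C$, so none of these steps arises. Beyond (1) and (2) we used two facts: the sum of a closed set and a compact set is closed, and a continuous function on a compact set is bounded.

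**Remark 3.5.** Two classical ideas enter the argument. The first is to handle an intersection in a product space, see e.g. Pierra [4]. Here it replaces the formula for the support function of an intersection as an infimal convolution [5, Corollary 16.4.1], from which Proposition 3.2 could also be derived. The second is that a continuous function on a compact set is Lipschitz up to an arbitrarily small additive error, see e.g. Vanderbei [6] for convex domains. The proof of Theorem 3.3 establishes a positively homogeneous version of this fact.

The rest of this section is not needed for the theorem. It shows what the explicit constants in (3) add. First, a single pair $(u,v)$ can give a good lower bound on the truncation error.

**Example 3.6.** Let $C=C^1$ be the set from Section 1, and let $r\ge1$ and $t=e^{-r}$. For $u=(0,-1)^{\mathsf T}$ and $v=(-t,-1)^{\mathsf T}$ we have $\sigma(u)=0$ and
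$$\sigma(v)=\sup_{s\ge0}\,(-ts-e^{-s})=-(r+1)t.$$
By (3), the inclusion $C\subseteq C_r+\varepsilon B$ forces $\varepsilon\ge e^{-r}$.

This bound is asymptotically sharp. With $a=\sqrt{r^2-1}$, the points $(s,e^{-s})^{\mathsf T}$ with $0\le s\le a$ lie in $C\cap rB$. Therefore $x+(0,e^{-a})^{\mathsf T}\in C_r$ for every $x\in C$, and $\varepsilon=e^{-a}$ suffices.

Taking all pairs gives the error exactly. Since $C_r\subseteq C$, the Hausdorff distance between $C$ and a nonempty truncation is $d_{\mathsf H}(C,C_r)=\inf\{\varepsilon>0\mid C\subseteq C_r+\varepsilon B\}$.

**Corollary 3.7.** *If $C\cap rB\ne\emptyset$, then*
$$d_{\mathsf H}(C,C_r)=\sup\{\sigma(u)-\sigma(v)-r\|u-v\|\ \mid\ u\in K^\circ\cap B,\ v\in D\},$$
*where both sides may be infinite.*

*Proof.* Let $s$ be the supremum. The pair $u=v=0$ shows $s\ge0$. By Proposition 3.2 it suffices to prove that, for $\varepsilon>0$, (3) is equivalent to $s\le\varepsilon$. Clearly (3) implies $s\le\varepsilon$. Conversely, $s\le\varepsilon$ gives (3) for $\|u\|=1$, and by homogeneity for all $u\ne0$. For $u=0$, (3) holds because any $y\in C\cap rB$ satisfies $\sigma(v)\ge v^{\mathsf T}y\ge-r\|v\|$. $\square$

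## 4 Conclusion

One separation in a product space turns the inclusion $C\subseteq C_r+\varepsilon B$ into a Lipschitz inequality for $\sigma_C$ with the same two constants. The theorem of Dörfler and Löhne then reduces to the boundedness of a difference quotient on a compact set. The proof needs no assumption on $C$ beyond those of the theorem, and it also determines the error of every nonempty truncation from $\sigma_C$ alone.
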